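# THE COST OF PHANTOM PARETO SYSTEMS IN SIMULATION OPTIMIZATION WITH THREE OR MORE NORMAL OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider multi-objective ranking and selection with independent systems and normal output. With two objectives, phantom Pareto systems give the exact decay rate of the misclassification probability. With $d\ge3$ objectives they serve as an approximation, and we determine how wrong it can be. The phantom rate never exceeds the true rate if the Pareto systems have proportional vectors of standard deviations. Without this condition, it can do so by an arbitrarily large factor. If all systems share a covariance matrix with nonnegative entries and $p$ of them are Pareto, then maximizing the phantom rate loses a worst-case factor of exactly $(1+\sqrt p)^2/4$, for every $d\ge3$. Finally, for arbitrary covariance matrices, building the phantoms from a suitably shifted front inflates the required budget by only $O(\log p)$ when $d=3$, and by $O(d\log^2p)$ in general. These orders in $p$ are tight for $d=3$ and for fixed $d\ge7$.

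## 1 INTRODUCTION

In multi-objective ranking and selection, a simulation budget is divided among finitely many systems in order to identify the non-dominated ones. Following Glynn and Juneja (2004), an allocation may be judged by the exponential rate at which its probability of error decays. For two objectives, Hunter and Feldman (2015) express this rate through the *phantom Pareto systems* of Hunter and McClosky (2016), which are the inner corners of the Pareto front. Each term of their formula involves at most three systems. Feldman and Hunter (2018) use the formula to derive a bi-objective version of the Sampling Criteria for Optimization using Rate Estimators (SCORE) allocation of Pasupathy et al. (2014).

For three or more objectives, Applegate et al. (2020) characterize the exact rate, which is far more expensive to compute. They also extend the phantom formula, use it as an approximation, and base their MO-SCORE allocation on it. In the bandit literature, Crepon, Garivier, and Koolen (2024) evaluate the exact expression in polynomial time for identity covariance matrices and a fixed number of objectives. As far as we know, the support for the phantom approximation is numerical, and neither the sign nor the size of its error has been established.

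We address both questions for independent systems with normal output. Let $d$ be the number of objectives and $p$ the number of Pareto systems.

- **Sign.** The phantom rate is a lower bound on the true rate when the Pareto systems have proportional vectors of standard deviations. In general it is not, even up to a constant factor (Theorem 1).
- **Size.** Under a common covariance matrix with nonnegative entries, the worst-case efficiency loss of the phantom allocation is exactly $(1+\sqrt p)^2/4$ for every $d\ge 3$. With unequal covariance matrices, it is unbounded already for $p=2$ (Theorems 2 and 3). For $d=2$ there is no loss.
- **Repair.** Phantoms built from a front that is shifted according to the allocation give a valid bound for all covariance matrices. The best such allocation needs $O(\log p)$ times the optimal budget for $d=3$, and $O(d\log^2p)$ times in general. The orders in $p$ are attained for $d=3$ and for fixed $d\ge7$ (Theorems 4 and 5).

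The last two theorems use geometric set cover results of Chan et al. (2012) and Pach and Tardos (2013). Throughout, allocations are computed from the true parameters, so the losses are unrelated to plug-in estimation.

### 1.1 Problem Statement

Systems $i=1,\dots,r$ have mean vectors $\mu_i=(\mu_{i1},\dots,\mu_{id})$, and all objectives are minimized. For vectors, $x\le y$ and $x<y$ mean that the inequality holds in every coordinate. The Pareto set is
$$\mathcal P:=\{i:\text{ no } i'\ne i \text{ has } \mu_{i'}\le\mu_i\},\qquad p:=|\mathcal P|<r .$$

An allocation is a vector $\alpha\in(0,\infty)^r$, under which system $i$ receives $\lceil\alpha_in\rceil$ replications. We do not normalize $\alpha$, and we call $|\alpha|:=\sum_i\alpha_i$ its budget. Misclassification (MC) occurs when the Pareto set of the sample means differs from $\mathcal P$. Its rate is
$$z(\alpha):=-\lim_{n\to\infty}\tfrac1n\log P\{\mathrm{MC}\}.$$
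We ask how the phantom rate compares with $z$, and how much budget is wasted by optimizing it in place of $z$.

### 1.2 Assumptions

The following assumptions hold in all of our results.

**Assumption 1** All replications are independent. Those of system $i$ are normal with mean $\mu_i$ and positive definite covariance matrix $\Sigma_i$.

**Assumption 2** A Pareto system is not tied with any other system on any objective.

Let $\sigma_i=(\sigma_{i1},\dots,\sigma_{id})$ be the vector of standard deviations of system $i$, and let $I_i(x):=\frac12(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i)$. We often use the fact that the sample means of systems $i$ and $i'$ are in the wrong order on objective $k$ with rate
$$\frac{(\mu_{ik}-\mu_{i'k})^2}{2(\sigma_{ik}^2/\alpha_i+\sigma_{i'k}^2/\alpha_{i'})}. \tag{1}$$

## 2 RATE FUNCTION COMPARISON

### 2.1 The Exact and Phantom Rates

Almost surely, MC occurs if and only if one Pareto system is estimated to dominate another, or some $j\notin\mathcal P$ is estimated to be dominated by no member of $\mathcal P$. These events are finite unions of polyhedra with nonempty interiors, so Cramér's theorem gives their rates. For distinct $i,i'\in\mathcal P$, the exclusion rate is
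$$R_{ii'}(\alpha):=\inf_{x'\le x}\ \alpha_iI_i(x)+\alpha_{i'}I_{i'}(x').$$
For $y\in\mathbb R^d$ and $i\in\mathcal P$, let
$$c_{ik}(y):=\inf_{x_k\ge y_k}\alpha_iI_i(x)=\frac{\alpha_i(y_k-\mu_{ik})_+^2}{2\sigma_{ik}^2},\qquad f_i(y):=\min_kc_{ik}(y).$$
Thus $f_i(y)$ is the cost of preventing system $i$ from dominating $y$. The inclusion rate of $j\notin\mathcal P$ and the overall rate are
$$R_j(\alpha):=\inf_y\Big[\alpha_jI_j(y)+\sum_{i\in\mathcal P}f_i(y)\Big],\qquad z(\alpha)=\min\Big(\min_{i\ne i'}R_{ii'}(\alpha),\ \min_{j}R_j(\alpha)\Big). \tag{2}$$
This is the exact rate of Applegate et al. (2020), in the form used by Crepon, Garivier, and Koolen (2024).

Call $\phi\in(\mathbb R\cup\{\infty\})^d$ *free* if no $i\in\mathcal P$ has $\mu_i<\phi$. A *phantom* is a maximal free point. (Phantoms are the local upper bounds of Klamroth, Lacour, and Vanderpooten 2015.) A free point is maximal exactly when none of its finite coordinates can be raised. That is, each $k$ with $\phi_k<\infty$ must have a *defining system* $i=i_k(\phi)\in\mathcal P$ such that
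$$\mu_{ik}=\phi_k\quad\text{and}\quad\mu_{il}<\phi_l\ \text{ for all } l\ne k. \tag{3}$$
The defining system is unique by Assumption 2. By (3), different coordinates have different defining systems.

If each finite coordinate of $\phi$ is estimated from its defining system, then $j\notin\mathcal P$ is estimated to dominate $\phi$ with rate
$$R_{j\phi}(\alpha):=\inf_y\Big[\alpha_jI_j(y)+\sum_{k:\,\phi_k<\infty}c_{i_k(\phi),k}(y)\Big].$$
The *phantom rate* is
$$z^{\rm ph}(\alpha):=\min\Big(\min_{i\ne i'}R_{ii'}(\alpha),\ \min_j\min_\phi R_{j\phi}(\alpha)\Big).$$
For $d=2$, Theorem 2 of Hunter and Feldman (2015) says that $z^{\rm ph}=z$.

### 2.2 When the Phantom Rate Is Conservative

In (2), each Pareto system moves along its cheapest objective, whereas a phantom prescribes the objective. Lemma 1 finds a phantom that prescribes the cheapest one, provided that all systems measure distance in the same units. Its proof adapts the progressive filling procedure for max-min fairness (Bertsekas and Gallager 1992).

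**Lemma 1** Let $y\in\mathbb R^d$ and $\tau\in(0,\infty)^d$. There is a phantom $\phi$ such that, for every finite coordinate $k$, the system $i=i_k(\phi)$ satisfies
$$\frac{y_k-\mu_{ik}}{\tau_k}=\min_l\frac{y_l-\mu_{il}}{\tau_l}.$$

*Proof.* Translate and rescale so that $y=0$ and $\tau=(1,\dots,1)$. We must arrange that $\mu_{ik}=\max_l\mu_{il}$.

Start at the free point $(t,\dots,t)$ with $t$ very negative and all coordinates unfrozen. Raise the common value $t$ of the unfrozen coordinates for as long as the point stays free. Suppose that this stops at a finite $t$. Then some $i\in\mathcal P$ is strictly below the point in every frozen coordinate and is at most $t$ in every unfrozen one, with equality in some unfrozen coordinate $k$. Freeze that one coordinate and continue. Coordinates that are never frozen are set to $\infty$. The resulting point $\phi$ is free.

Consider the step at which $i$ freezes $k$ at value $t$. All earlier frozen values are at most $t$, so $\mu_{ik}=t=\max_l\mu_{il}$. It remains to check (3). This is immediate for coordinates frozen earlier and for coordinates with $\mu_{il}<t$. If $l\ne k$ is unfrozen and $\mu_{il}=t$, then by Assumption 2 only system $i$ could freeze $l$ at value $t$. It cannot, because it is not strictly below the point in the frozen coordinate $k$. Hence $\phi_l>t$. ∎

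We measure the departure from common units by a number $\lambda\ge1$ such that, for some positive $\zeta_i$ and $\tau_k$,
$$\zeta_i\tau_k\le\sigma_{ik}\le\sqrt\lambda\,\zeta_i\tau_k\qquad\text{for all } i\in\mathcal P,\ k\le d. \tag{4}$$
We may take $\lambda=1$ exactly when the vectors $\sigma_i$, $i\in\mathcal P$, are proportional. Condition (4) places no restriction on correlations or on non-Pareto systems.

**Theorem 1** If (4) holds, then $z^{\rm ph}(\alpha)\le\lambda z(\alpha)$ for all $\alpha$. Conversely, for all $\lambda\ge1$ and $\varepsilon>0$, there is an instance satisfying (4), with four systems and three independent objectives, in which some $\alpha$ has
$$z^{\rm ph}(\alpha)\ge\Big(\frac{1+\lambda}3-\varepsilon\Big)z(\alpha).$$

*Proof.* Fix $y$ and take $\phi$ from Lemma 1. For $i=i_k(\phi)$ and any $l$,
$$c_{ik}(y)\le\frac{\alpha_i(y_k-\mu_{ik})_+^2}{2\zeta_i^2\tau_k^2}\le\frac{\alpha_i(y_l-\mu_{il})_+^2}{2\zeta_i^2\tau_l^2}\le\lambda c_{il}(y).$$
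The defining systems are distinct, so $\sum_kc_{i_k(\phi),k}(y)\le\lambda\sum_if_i(y)$. Adding $\alpha_jI_j(y)$ and minimizing over $y$ gives $\min_\phi R_{j\phi}\le\lambda R_j$, which proves the first claim.

For the converse, let $\eta\in(0,1)$ and $M>2$, and set
$$\mu_1=(-1-\eta,-M,-1),\quad\mu_2=(-1,-1-\eta,-M),\quad\mu_3=(-M,-1,-1-\eta),\quad\mu_4=0 .$$
System $i\le3$ has variance $\lambda$ on objective $i$, and all other variances are $1$. Let $\alpha_1=\alpha_2=\alpha_3=2\lambda$. Then $c_{ik}(0)$ equals $(1+\eta)^2$, $\lambda$, or $\lambda M^2$ according as $\mu_{ik}$ equals $-1-\eta$, $-1$, or $-M$. Taking $y=0$ in (2) gives $z(\alpha)\le3(1+\eta)^2$.

A phantom with no coordinate equal to $-M$ must have at least two finite coordinates in order to be free. At most one of these equals $-1-\eta$. Indeed, $\phi_1=\phi_2=-1-\eta$ would violate (3) for system 2, and the other pairs follow by cyclic symmetry. Hence every phantom has $\sum_kc_{i_k(\phi),k}(0)\ge1+\lambda$, and $R_{4\phi}$ converges to this sum as $\alpha_4\to\infty$.

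Each Pareto system is best on some objective by a margin of at least $M-2$. By (1), all exclusion rates therefore exceed $1+\lambda$ when $M$ is large. Taking $\alpha_4$ large and $\eta$ small completes the proof. ∎

Theorem 1 determines the largest possible overstatement of the rate to within a factor of three. In the example, system 4 is included when three Pareto systems err in a cyclic pattern, and no phantom corresponds to that pattern.

## 3 EFFICIENCY OF THE PHANTOM ALLOCATION

Both rates are concave and positively homogeneous in $\alpha$. Maximizing them at a fixed budget is therefore equivalent to solving
$$\text{Problem } Q:\ \ T:=\min\{|\alpha|:z(\alpha)\ge1\},\qquad \text{Problem } Q^{\rm ph}:\ \ T^{\rm ph}:=\min\{|\alpha|:z^{\rm ph}(\alpha)\ge1\}.$$
The minima are attained, since the constraints keep each $\alpha_i$ bounded away from zero. We call a solution $\alpha^{\rm ph}$ of Problem $Q^{\rm ph}$ a *phantom allocation*. The *loss* of an allocation is
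$$L(\alpha):=\frac{|\alpha|}{T\,z(\alpha)}\ge1 .$$
This is the optimal rate divided by the true rate of $\alpha$, at the same budget.

### 3.1 Upper Bound on the Loss

**Theorem 2** Suppose that $\Sigma_i=\Sigma$ for all systems. Then every phantom allocation has $L(\alpha^{\rm ph})\le p$. If the entries of $\Sigma$ are nonnegative, then
$$L(\alpha^{\rm ph})\le\frac{(1+\sqrt p)^2}{4}.$$

*Proof.* Theorem 1 with $\lambda=1$ gives $z(\alpha^{\rm ph})\ge1$, so $L(\alpha^{\rm ph})\le T^{\rm ph}/T$. Take $\alpha$ with $|\alpha|=1$ and $z(\alpha)=1/T$. Any $\alpha'$ with $z^{\rm ph}(\alpha')\ge1/T$ then gives $T^{\rm ph}/T\le|\alpha'|$. Put $A:=\sum_{i\in\mathcal P}\alpha_i$ and $J:=1-A$.

*Step 1: pooling the Pareto budget.* When system $j$ receives $u$ and every Pareto system receives $b$, the rate $R_{j\phi}$ equals
$$F_{j\phi}(u,b):=\inf_y\Big[uI_j(y)+b\sum_{k:\,\phi_k<\infty}\frac{(y_k-\phi_k)_+^2}{2\Sigma_{kk}}\Big].$$
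Since $\phi$ is free, each $i\in\mathcal P$ has some $k$ with $\mu_{ik}\ge\phi_k$. Hence $f_i(y)$ is at most $\alpha_i$ times the displayed sum, and
$$F_{j\phi}(\alpha_j,A)\ge R_j(\alpha)\ge1/T. \tag{5}$$
Raising every Pareto budget to $A$ cannot lower an exclusion rate. Therefore
$$T^{\rm ph}/T\le J+pA\le p. \tag{6}$$

*Step 2: exchanging budget.* Now let $\Sigma$ have nonnegative entries, and suppose that
$$a\ge J,\qquad \frac1a+\frac1b\le\frac1J+\frac1A=\frac1{AJ}. \tag{7}$$
We claim that $\alpha_j':=a\alpha_j/J$ satisfies $F_{j\phi}(\alpha_j',b)\ge1/T$. By convex duality,
$$F_{j\phi}(u,b)=\sup_\theta\Big[\sum_k\theta_k(\mu_{jk}-\phi_k)-\frac{\theta^\top\Sigma\theta}{2u}-\frac{\sum_k\theta_k^2\Sigma_{kk}}{2b}\Big],$$
where $\theta\ge0$ is supported on the finite coordinates of $\phi$ and the sums run over those coordinates. For such $\theta$, we have $\theta^\top\Sigma\theta\ge\sum_k\theta_k^2\Sigma_{kk}$. Also, since $\alpha_j\le J$, (7) gives
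$$\frac1{\alpha_j}-\frac1{\alpha_j'}=\frac J{\alpha_j}\Big(\frac1J-\frac1a\Big)\ge\max\Big(0,\frac1b-\frac1A\Big).$$
Thus replacing $(\alpha_j,A)$ by $(\alpha'_j,b)$ does not decrease the bracket, and the claim follows from (5). The new non-Pareto budgets sum to $a$.

*Step 3: choosing $a$ and $b$.* Let $s:=\sqrt p$. If $A\le1/(1+s)$, then (6) gives
$$T^{\rm ph}/T\le1+(s^2-1)A\le s\le(1+s)^2/4 .$$
Assume from now on that $A>1/(1+s)$. For any $g\ge AJ$, the values $a=g(1+s)$ and $b=g(1+s)/s$ satisfy (7), and $a+pb=g(1+s)^2$. It remains to preserve the exclusion rates.

If $A\le(1+s)/(2s)$, take $g=1/4$ and give every Pareto system $b$. Then $b\ge A/2$, so $2/b\le4/A\le1/\alpha_i+1/\alpha_{i'}$ for distinct $i,i'\in\mathcal P$. Under a common covariance matrix, $R_{ii'}$ is inversely proportional to $1/\alpha_i+1/\alpha_{i'}$, so it does not decrease. The total budget is $(1+s)^2/4$.

If $A>(1+s)/(2s)$, take $g=AJ$ and give Pareto system $i$ the budget $\max(\alpha_i,b)$. No exclusion rate decreases. The total budget exceeds $AJ(1+s)^2$ by
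$$\sum_{i\in\mathcal P}(\alpha_i-b)_+\le A-AJ=A^2\le(1+s)^2\big(A-\tfrac12\big)^2=(1+s)^2\big(\tfrac14-AJ\big),$$
where the first inequality uses $b\ge AJ$ and the second uses the lower bound on $A$. The total is again at most $(1+s)^2/4$. ∎

### 3.2 A Worst-Case Instance

One non-Pareto system is enough to approach the bound of Theorem 2.

**Theorem 3** Fix $d\ge3$, $p\ge1$, a positive definite $\Sigma$, and $\kappa\ge1$. Give $p-1$ Pareto systems the covariance matrix $\kappa\Sigma$, and give one further Pareto system and one non-Pareto system the matrix $\Sigma$. For every $\delta>0$, the means can be chosen so that every phantom allocation has
$$L(\alpha^{\rm ph})\ge\frac{\big(1+\sqrt{1+(p-1)\kappa}\big)^2}{4}-\delta .$$

*Proof.* Rescale so that $\Sigma_{33}=1$. Let $\kappa_1:=1$ and $\kappa_i:=\kappa$ for $2\le i\le p$. For $\varepsilon>0$ and large $M$, give system $i\le p$ the covariance matrix $\kappa_i\Sigma$ and the means
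$$\mu_{i2}=(2i-3)M,\qquad\mu_{i3}=-1-i\varepsilon,\qquad\mu_{ik}=-iM\ \text{ for } k\notin\{2,3\}.$$
System $r=p+1$ has mean $0$. The first two objectives separate systems $1,\dots,p$ in opposite directions by at least $M$, so these systems are Pareto. Only system 1 dominates system $r$.

A phantom with no coordinate at or below $-M$ is infinite outside objectives 2 and 3. On these two objectives, the Pareto systems form a staircase. Hence such phantoms are exactly $\phi^1,\dots,\phi^p$, where
$$\phi^i_2=\mu_{i+1,2}\ \ (i<p),\qquad\phi^p_2=\infty,\qquad\phi^i_3=\mu_{i3}.$$

By (1), systems $r$ and $i$ are reversed on objective 3 with rate
$$\rho_i(\alpha):=\inf_y\big[\alpha_rI_r(y)+c_{i3}(y)\big]=\frac{(1+i\varepsilon)^2}{2(1/\alpha_r+\kappa_i/\alpha_i)}.$$
The minimizer has $y_3\in[\mu_{i3},0]$ and $y_2=\Sigma_{23}y_3$. For $M>|\Sigma_{23}|(1+p\varepsilon)$, it therefore has $c_{i'2}(y)=0$ for all $i'\ge2$. Consequently, for every $\alpha$,
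$$R_{r\phi^i}(\alpha)=\rho_i(\alpha)\qquad\text{and}\qquad z(\alpha)\le R_r(\alpha)\le\rho_1(\alpha). \tag{8}$$

Consider the reduced problem of minimizing $|\alpha|$ subject to $\rho_i(\alpha)\ge1$ for all $i\le p$. It does not involve $M$. All of its constraints bind at every solution, because each $\alpha_i$ with $i\le p$ appears in only one of them.

Fix one solution. By (1), it satisfies all remaining constraints of Problem $Q^{\rm ph}$ once $M$ is large. The two problems then have the same value, so every phantom allocation solves the reduced problem. By (8), $z(\alpha^{\rm ph})\le1$.

Let $K:=\sum_{i\le p}\kappa_i$. At $\varepsilon=0$, the reduced problem has value
$$\min\{a+Kb:1/a+1/b=1/2\}=2(1+\sqrt K)^2 .$$
Hence $T^{\rm ph}\ge2(1+\sqrt K)^2/(1+p\varepsilon)^2$.

On the other hand, let $\alpha_1=\alpha_r=4$ and give each other system $\varepsilon$. Including system $r$ requires a reversal with system 1 on some objective. Thus (1) gives $z(\alpha)\ge1$ for large $M$, and $T\le8+p\varepsilon$. It follows that
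$$L(\alpha^{\rm ph})\ge\frac{2(1+\sqrt K)^2}{(1+p\varepsilon)^2(8+p\varepsilon)},$$
which proves the claim for small $\varepsilon$. ∎

With $\kappa=1$, Theorems 2 and 3 show that the supremum of the loss is exactly $(1+\sqrt p)^2/4$, for every $d\ge3$ and every common $\Sigma$ with nonnegative entries. Letting $\kappa\to\infty$ makes the loss unbounded with only three systems.

In the example, the phantoms require system $r$ to be compared accurately with $p-1$ systems that do not dominate it. With two objectives, the exclusion constraints would force those systems to be sampled anyway. An additional objective separates them at negligible cost, but the phantom constraints remain.

## 4 SHIFTED PHANTOM SYSTEMS

The failures above arise because the phantoms are located without regard to how precisely each Pareto system is estimated. We therefore move each Pareto system to
$$\nu_i(\alpha):=\mu_i+\sqrt{2/\alpha_i}\;\sigma_i ,$$
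in the spirit of the confidence bounds used for elimination by Auer et al. (2016). A *shifted phantom* is a maximal point $\phi$ for which no $i\in\mathcal P$ has $\nu_i(\alpha)<\phi$. As in SCORE, we treat these points as constants and assign each $j\notin\mathcal P$ the score
$$S_j(\alpha):=\min_{\phi\text{ shifted}}\ \inf_{y\le\phi}I_j(y)=\inf\{I_j(y):\text{no } i\in\mathcal P\text{ has }\nu_i(\alpha)<y\}.$$
This leads to
$$\text{Problem } Q^{\rm sh}:\ \ T^{\rm sh}:=\inf\{|\alpha|:\ R_{ii'}(\alpha)\ge1\text{ for all } i\ne i' \text{ in }\mathcal P,\ \ \alpha_jS_j(\alpha)\ge1\text{ for all } j\notin\mathcal P\}.$$
The scores depend only on the Pareto budgets. Once those are chosen, each non-Pareto system receives $1/S_j$.

### 4.1 Upper Bound on the Required Budget

Observe that $\nu_i(\alpha)<y$ if and only if $f_i(y)>1$. Problem $Q^{\rm sh}$ thus replaces the sum of the $f_i$ in (2) by their maximum. Lemma 2 bounds the cost of this replacement.

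We use the following result of Chan et al. (2012), obtained by refining the quasi-uniform sampling method of Varadarajan (2010). *For a finite set of points in $\mathbb R^3$ and a finite family of translates of an orthant with nonnegative prices, the cheapest cover costs at most an absolute constant times the cheapest fractional cover.* A fractional cover assigns nonnegative weights to the orthants so that each point has total weight at least one.

With $C$ a sufficiently large absolute constant, put
$$\Gamma:=C\log(2p)\ \text{ if } d=3,\qquad\Gamma:=Cd\log^2(2p)\ \text{ otherwise.}$$

**Lemma 2** For every $\alpha$, there are multipliers $t_i\ge1$, $i\in\mathcal P$, with $\sum_{i\in\mathcal P}t_i\alpha_i\le\Gamma\sum_{i\in\mathcal P}\alpha_i$, such that $\max_it_if_i(y)>1$ whenever $\sum_if_i(y)\ge1$.

*Proof.* Let $A:=\sum_{i\in\mathcal P}\alpha_i$, $H:=\lceil\log_2(2p)\rceil$, and $U:=\{y:\sum_if_i(y)\ge1\}$. For $h=0,\dots,H$, the set $O_{ih}:=\{y:f_i(y)\ge2^{-h}\}$ is a translate of the nonnegative orthant. Give it price $2^h\alpha_i$ and weight $4\cdot2^{-h}$. The weighted price totals $4(H+1)A$.

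These weights cover each $y\in U$ fractionally. This is clear if some $f_i(y)\ge1$. Otherwise, the values $f_i(y)$ that are at least $1/(2p)$ sum to at least $1/2$. For each such $i$, the least $h$ with $y\in O_{ih}$ has $4\cdot2^{-h}\ge2f_i(y)$.

The orthants divide $\mathbb R^d$ into at most $N:=(p(H+1)+1)^d$ membership classes, so it suffices to cover at most $N$ representatives of $U$. For $d=3$, the result quoted above gives a cover of price $O(HA)$.

For general $d$, select each orthant independently with probability equal to its weight times $\log(4N)$, truncated at one. Some representative is missed with probability at most $1/4$. By Markov's inequality, the price exceeds $8(H+1)A\log(4N)$ with probability at most $1/2$. Hence some cover has price $O(dH^2A)$.

Set $t_i:=2^{h+1}$ for the largest $h$ such that $O_{ih}$ is in the cover, and $t_i:=1$ if there is none. Then $\max_it_if_i\ge2$ on $U$, and $\sum_it_i\alpha_i$ is at most $A$ plus twice the price of the cover. ∎

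**Theorem 4** For arbitrary covariance matrices, every $\alpha$ feasible for Problem $Q^{\rm sh}$ has $z(\alpha)\ge1$. If a solution of Problem $Q$ gives a fraction $\beta$ of its budget to the Pareto systems, then
$$1\le\frac{T^{\rm sh}}T\le\Big(\sqrt{1-\beta}+\sqrt{\Gamma\beta}\Big)^2\le1+\Gamma .$$

*Proof.* Let $\alpha$ be feasible for Problem $Q^{\rm sh}$. For all $j$ and $y$, either some $f_i(y)>1$ or $\alpha_jI_j(y)\ge1$. By (2), $z(\alpha)\ge1$.

Now let $\alpha$ solve Problem $Q$, and fix $\eta\in(0,1)$. Apply Lemma 2 to $\alpha/\eta$, and set
$$\alpha_i':=t_i\alpha_i/\eta\ \ (i\in\mathcal P),\qquad\alpha_j':=\alpha_j/(1-\eta)\ \ (j\notin\mathcal P).$$
No exclusion rate decreases. Suppose that no $i$ has $\nu_i(\alpha')<y$. With $f_i$ computed under $\alpha$, we then have $t_if_i(y)/\eta\le1$ for all $i$, so Lemma 2 gives $\sum_if_i(y)<\eta$. Since $R_j(\alpha)\ge1$, it follows that $\alpha_jI_j(y)\ge1-\eta$. Hence $\alpha_j'S_j(\alpha')\ge1$, and
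$$\frac{T^{\rm sh}}T\le\frac{1-\beta}{1-\eta}+\frac{\Gamma\beta}\eta .$$
Minimizing over $\eta$ gives the middle bound, and the Cauchy–Schwarz inequality gives the last. ∎

In particular, the shifted problem is asymptotically lossless along any sequence of instances with $\Gamma\beta\to0$.

### 4.2 Lower Bounds on the Required Budget

To show that the logarithms are needed, we first turn covering problems into instances.

**Lemma 3** Let $a_1,\dots,a_p\in\mathbb R^{d-1}$ be pairwise incomparable under $\le$. Let finitely many points $b_j\in\mathbb R^{d-1}$ be given, none of which agrees with any $a_i$ in any coordinate. Put $N_j:=\{i:a_i<b_j\}$, suppose that $0<q_j\le|N_j|$, and let
$$W:=\min\Big\{\sum_it_i:\ t\ge0,\ \ \max_{i\in N_j}t_i\ge q_j\text{ for all } j\Big\}.$$
Then some instance with $p$ Pareto systems and $d$ independent objectives has $T^{\rm sh}/T\ge W/(5p)$.

*Proof.* Give Pareto system $i$ the mean $(Ma_i,0)$ and unit variances. Give non-Pareto system $j$ the mean $(Mb_j,\sqrt{2/q_j})$ and variances $\omega:=p/\sum_jq_j$. Consider $\alpha_i=2$ and $\alpha_j=2\omega q_j$, which has budget $4p$.

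The exclusion rates tend to infinity with $M$. If $j$ is estimated to be dominated by no member of $N_j$, there are two possibilities. The first is a reversal on one of the first $d-1$ objectives, whose rate also tends to infinity. The second is that the last sample mean of $j$ is at most the average of the last sample means over $N_j$. This event has rate
$$\frac{2/q_j}{2\big(1/(2q_j)+1/(2|N_j|)\big)}\ge1 .$$
Thus $T\le4p$ for large $M$.

Increase the Pareto means slightly to remove all ties. For fixed $\alpha$ and $\mathcal P$, the rate is a squared distance from the means to a fixed set, so it is continuous in the means. We may therefore keep $T\le5p$.

Feasibility for Problem $Q^{\rm sh}$ requires $S_j>0$, so some $i$ has $\nu_i(\alpha)<\mu_j$. This forces $i\in N_j$ and $\alpha_i\ge q_j$. Hence $T^{\rm sh}\ge W$. ∎

The next lemma is a form of the rectangle construction of Pach and Tardos (2013). We include a proof to fix the constants.

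**Lemma 4** (after Pach and Tardos 2013) For every $m\ge1$, there are a family $\mathcal E$ of $m2^m$ distinct axis-parallel rectangles of equal area and a finite set $X\subset\mathbb R^2$ with the following properties. No point of $X$ lies on the line through a side of a rectangle. Each point of $X$ lies in at least $m/2$ rectangles. Every subfamily covering $X$ has more than $|\mathcal E|/4$ members.

*Proof.* Identify binary strings with dyadic subintervals of $[0,1]$. For $\ell=1,\dots,m$, the rectangles of level $\ell$ are the products of a string of length $m+1-\ell$ and a string of length $\ell$ that end in the same digit. Let $X$ consist of the centers of those squares $u\times v$, with $u,v\in\{0,1\}^m$, that lie in at least $m/2$ rectangles.

Pair the rectangles that differ only in their two last digits. There are $m2^{m-1}$ pairs. Given a subfamily with at most $m2^{m-2}$ members, call a pair *open* if it contains none of them. At least $m2^{m-2}$ pairs are open.

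For each $u\in\{0,1\}^m$, construct $v$ one digit at a time. At step $\ell$, visit the level-$\ell$ pair determined by $(u_1\cdots u_{m-\ell},\,v_1\cdots v_{\ell-1})$. Set $v_\ell=u_{m+1-\ell}$ if this pair is open, and $v_\ell=1-u_{m+1-\ell}$ otherwise. The center of $u\times v$ then lies in one rectangle of each open pair visited, and in no other rectangle. In particular, it is uncovered.

Step $\ell$ maps $(u_1\cdots u_{m+1-\ell},\,v_1\cdots v_{\ell-1})$ bijectively to $(u_1\cdots u_{m-\ell},\,v_1\cdots v_\ell)$. Hence every pair is visited by exactly two strings $u$. The average number of open pairs visited is at least $2m2^{m-2}/2^m=m/2$, so some uncovered center belongs to $X$. ∎

**Theorem 5** Let $m\ge1$. For every $d\ge3$, some instance with $p=2^m$ and independent objectives has $T^{\rm sh}/T\ge(m+1)/10$. For every $d\ge7$, some instance with $p=m4^m$ and independent objectives has $T^{\rm sh}/T\ge m(m+1)/80$.

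*Proof.* It suffices to treat $d=3$ and $d=7$, since in Lemma 3 we may append coordinates equal to $0$ for every $a_i$ and $1$ for every $b_j$. For each $h=0,\dots,m$, partition $\{1,\dots,2^m\}$ into consecutive blocks of size $2^h$. For an integer $w\le 2^m$ and a block $B$, put
$$a_w:=(w,-w),\qquad b_B:=\big(\max B+\tfrac12,\ -\min B+\tfrac12\big),$$
so that $a_w<b_B$ if and only if $w\in B$. Summing a geometric series shows that, for any $c>0$ and $t\ge0$,
$$\sum_it_i\ge\frac12\sum_{h=0}^mc2^h\,\#\{i:t_i\ge c2^h\}. \tag{9}$$

For $d=3$, use these points with $q_B=|B|$. Each block of size $2^h$ must contain some $w$ with $t_w\ge2^h$, so at least $p/2^h$ indices do. By (9) with $c=1$, $W\ge(m+1)p/2$.

For $d=7$, take $\mathcal E$ and $X$ from Lemma 4. For $E=[e_1,e_2]\times[e_3,e_4]\in\mathcal E$ and $x\in X$, put
$$a_{E,w}:=(e_1,-e_2,e_3,-e_4,a_w),\qquad b_{x,B}:=(x_1,-x_1,x_2,-x_2,b_B),\qquad q_{x,B}:=m|B|/2 .$$
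The points $a_{E,w}$ are pairwise incomparable, because the $a_w$ are and no rectangle contains another. Also, $a_{E,w}<b_{x,B}$ if and only if $x\in E$ and $w\in B$. Hence $|N_{x,B}|\ge q_{x,B}$.

Let $t$ be feasible for $W$, and fix a block $B$ of size $2^h$. The rectangles $E$ with $t_{E,w}\ge m2^{h-1}$ for some $w\in B$ must cover $X$, so there are more than $m2^m/4$ of them. Summing over the $2^{m-h}$ disjoint blocks shows that at least $p/2^{h+2}$ entries of $t$ are at least $m2^{h-1}$. By (9) with $c=m/2$, $W\ge m(m+1)p/16$.

In both cases, Lemma 3 completes the proof. ∎

By Theorems 4 and 5, the worst case of $T^{\rm sh}/T$ over instances with at most $p$ Pareto systems is $\Theta(\log p)$ for $d=3$, and $\Theta(\log^2p)$ for each fixed $d\ge7$.

## 5 CONCLUDING REMARKS

For normal output with a common covariance matrix and nonnegative correlations, the phantom rate remains a valid lower bound beyond two objectives, but the worst-case loss from optimizing it jumps from $1$ to $(1+\sqrt p)^2/4$. With general variances, the lower bound itself fails. Shifting the front restores the bound at a polylogarithmic cost for fixed $d$. These are worst-case statements about the optimization problems defined here, and we have not analyzed the further approximations made in MO-SCORE.

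Three questions remain open. The exact overstatement factor in Theorem 1 lies between $\max(1,(1+\lambda)/3)$ and $\lambda$. For $d=4,5,6$, the worst case of $T^{\rm sh}/T$ lies between the orders $\log p$ and $\log^2p$. Finally, the proof of Theorem 4 starts from a solution of Problem $Q$, so it does not give a fast rule for choosing the Pareto budgets directly.
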